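\documentclass[12pt,fleqn]{article}
\usepackage{palatino,amsmath,amssymb}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\bs}{{\bf s}}
\newcommand{\bv}{{\bf v}}
\newcommand{\done}{\hfill$\square$\medskip}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\begin{document}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\leftline{\Large\bf How many dimensions fit in one:}
\leftline{\Large\bf Maximizing information with digitized stimuli}
\bigskip

\bigskip\hrule\bigskip

\begin{quote}
One way to count the stimulus dimensions that matter to a neuron is to maximize the information between spikes and a histogram of $k$ linear projections, raising $k$ until no information is missing. We ask what this procedure counts when the pixel values are integers. For any such ensemble of $D$ pixels with bounded variance, however correlated, of order $D^{(n-1)/2}$ bins along one direction suffice to read off $n$ prescribed projections to any fixed accuracy. For digitized white noise, and a fixed, almost everywhere continuous nonlinearity acting on filters spread over the pixels, we prove a matching converse, valid for all vectors and all bin edges. As $D$ and the number $m$ of bins per axis grow, $k$ projections are worth exactly $k$ Gaussian dimensions if $m\ll\sqrt D$, and exactly $k+j$ if $D^{j/2}\ll m^k\ll D^{(j+1)/2}$ with $j\ge k$. Their worth thus doubles at $m\sim\sqrt D$ and then climbs one step at a time. The results concern the global maximum of information under the exact distributions, so collecting more data does not remove the effect.
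\end{quote}

\section{Introduction}

Many sensory neurons are well described by a few linear filters followed by a nonlinearity. If the stimulus is a vector $\bs$ of $D$ pixel values, the model is
\begin{equation}\label{model}
P({\rm spike}|\bs)=F(x_1,\dots,x_n),
\end{equation}
where $x_l$ is the projection $\hat e_l\cdot\bs$, standardized to zero mean and unit variance. The filters $\hat e_l$ span the relevant subspace (RS). Its dimension $n$ is itself a finding about the cell: in the usual models of visual cortex, $n=1$ for a simple cell and $n=2$ for a complex cell.

Sharpee, Rust and Bialek \cite{SRB,SRB2} proposed to find the RS by maximizing the information that spikes carry about $k$ trial projections. The maximum is compared with the total information per spike, $I_{\rm spike}$, which can be measured without a model \cite{Brenner}, and $k$ is raised until the two agree. The rule rests on the premise that fewer than $n$ projections cannot account for $I_{\rm spike}$. Estimators of this type have been studied for stimuli with a density \cite{Paninski}, and their histogram version is known to be maximum likelihood for a Poisson model with a piecewise constant nonlinearity \cite{WSP}.

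Stimuli in the laboratory, however, are digitized. The photographs in Ref.~\cite{SRB} have 256 gray levels, and checkerboard noise has two. A generic projection is one--to--one on a finite set, so at unlimited resolution almost every direction carries all of $I_{\rm spike}$. This familiar degeneracy looks harmless, because telling all the stimuli apart takes exponentially many bins and real histograms have few. It does mean that the premise can hold only because of the binning.

In this paper we ask how many bins it takes for the premise to fail. For digitized white noise we determine this number, up to constant factors, for every $k<n$. We also find the limiting value of the maximal information between the thresholds. The first threshold is at only $\sqrt D$ bins, and on a $10\times10$ checkerboard we exhibit a complex cell that passes the test for $n=1$ with 31 bins.

Our construction combines two devices from the theory of threshold circuits: rounding weights to integers \cite{Servedio}, and packing several integer sums into one \cite{Beigel}. Most of the work is in the converse. The closest earlier results are the inverse Littlewood--Offord theorems \cite{TaoVu,NguyenVu}. They show that if a random sum in $\R^k$ has polynomially large concentration, then most of its coefficients lie near a generalized arithmetic progression of some bounded rank $r$. The exponent $(r-k)/2$ of our thresholds already appears in Theorem 2.9 of Nguyen and Vu \cite{NguyenVu}. Those theorems describe the coefficients of the sum. We need to describe what observing the sum reveals about its terms, and to show that beyond $r$ dimensions of the RS it reveals nothing. We work with the level sets of the characteristic function, following Hal\'asz \cite{Halasz} and Refs.~\cite{NguyenVu,RV}. To our knowledge the resulting limits for the information have not been found before.

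\section{Information in a histogram}

Write $\av{\cdots}$ for an average, $p=\av{F(x)}$ for the probability of a spike, and $\phi(t)=t\log_2t$. The information that one spike carries about a function $\Gamma$ of the stimulus is
\begin{equation}\label{info}
I[\Gamma]=\Big\langle\phi\big(\av{F(x)|\Gamma}/p\big)\Big\rangle ,\qquad I_{\rm spike}=I[\bs].
\end{equation}
We use two properties of this expression. By Jensen's inequality, coarsening $\Gamma$ cannot increase it. By the uniform continuity of $\phi$ on bounded intervals, it changes little when $\av{F|\Gamma}$ changes little in mean absolute value, provided $p$ stays away from zero.

A {\it histogram} consists of vectors $\bv_1,\dots,\bv_k$ and, for each of them, a partition of the real line into at most $m$ intervals. Its {\it cell} $\Gamma$ lists the intervals that contain $\bv_1\cdot\bs,\dots,\bv_k\cdot\bs$. Our object is
\begin{equation}
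I_k(m)=\sup_{\rm histograms} I[\Gamma].
\end{equation}
The vectors need not be orthogonal, and the edges are arbitrary. Bins of equal width, bins of equal occupancy and optimized bins are all included.

As a standard of comparison we take the same neuron driven by Gaussian white noise. Let $g$ be a standard Gaussian vector in $\R^n$. For a subspace $A\subset\R^n$ with orthogonal projector $P_A$, put
\begin{equation}
F_A(x)=\big\langle F(P_Ax+g-P_Ag)\big\rangle_g,\qquad
G(A)=\Big\langle\phi\big(F_A(g)/\av{F(g)}\big)\Big\rangle .
\end{equation}
The information in the best $r$ relevant dimensions is
\begin{equation}
G_r=\max_{\dim A\le r}G(A).
\end{equation}
The maximum exists because rotations act continuously on $L^2$ of the Gaussian measure. We have $G_r=G_n$ for $r\ge n$. Strict convexity of $\phi$ gives $G_{n-1}<G_n$ if $F$ {\it needs all $n$ dimensions}, meaning that it is not almost everywhere equal to a function of fewer projections.

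\section{Results}

We start with an example and extend it to arbitrary digitized ensembles. We then state the exact law for white noise, whose converse half occupies Sections \ref{sec:res}--\ref{sec:end}.

\subsection{A complex cell on a checkerboard}

Let $D=100$, with independent pixels $s_i$ equally likely to be 0 or 1. Take two gratings in quadrature, ${\bf a}_1$ and ${\bf a}_2$, with entries $\cos(\pi i/2)$ and $\sin(\pi i/2)$. The projections $z_l={\bf a}_l\cdot\bs$ are independent, each distributed as the number of heads in 50 fair tosses, minus 25. Let the cell spike when $|z_1|\ge8$ or $|z_2|\ge8$. This is the OR model of Ref.~\cite{SRB} without noise. It has $p\approx0.065$ and $I_{\rm spike}\approx3.95$ bits, of which the projection on ${\bf a}_1$ carries 39\%.

Now tilt ${\bf a}_1$ by about two degrees:
\begin{equation}
\bv={\bf a}_1+{\bf a}_2/30,\qquad \bv\cdot\bs=z_1+z_2/30 .
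\end{equation}
If $|z_2|\le7$, this projection is within $1/4$ of the integer $z_1$. If $8\le|z_2|\le22$, it is farther than $1/4$ from every integer. The 31 bins with edges at $\pm\frac14,\pm\frac34,\dots,\pm\frac{29}4$ therefore determine the response unless $|z_2|\ge23$, an event of probability below $3\times10^{-12}$. One direction recovers essentially all of the information, because the second feature is stored in the gaps between the values of the first.

\subsection{Arbitrary digitized ensembles}

Neither the integer filters nor the independence of the pixels is needed.

\begin{theorem}\label{thm:pack}
Fix integers $j\ge k\ge1$ and $0<\epsilon<1$. There is a constant $C=C(j,k,\epsilon)$ with the following property. Let $\bs$ have any distribution on $\Z^D$ with $S^2=\sum_i{\rm Var}(s_i)<\infty$, and let $x_1,\dots,x_{k+j}$ be any standardized projections of $\bs$. Then there is a histogram of $k$ projections, with at most
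\begin{equation}
C\,(1+S)^{j/k}
\end{equation}
bins per axis, whose cell determines all the $x_l$ to within $\epsilon$, with probability at least $1-\epsilon$. Apart from the two end bins on each axis, the bins have equal width.
\end{theorem}

\noindent{\it Proof.} Constants depend only on $j,k,\epsilon$. Write $x_l={\bf w}_l\cdot(\bs-\av{\bs})$ and let $\lambda=C_1(1+S)$. For $l\le j$, round each entry of $\lambda{\bf w}_l$ up or down, independently and without bias, to get ${\bf a}_l\in\Z^D$. The rounding errors are uncorrelated and have variance at most $1/4$. The variance of $({\bf a}_l-\lambda{\bf w}_l)\cdot\bs$ over the ensemble is thus at most $S^2/4$ on average, and we fix a rounding that meets this bound.

Let $z_l$ be ${\bf a}_l\cdot\bs$ minus the integer nearest to its mean. Then $\av{(z_l-\lambda x_l)^2}\le(1+S^2)/4$. By Chebyshev's inequality we can choose $C_1,K\ge1$ so that, with probability at least $1-\epsilon$,
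\begin{equation}\label{good}
|z_l/\lambda-x_l|\le\epsilon\quad(l\le j),\qquad |x_l|\le K\quad(l\le k+j).
\end{equation}
On this event $z\in\Z^j$ satisfies $|z|_\infty\le L=\lceil\lambda(K+1)\rceil$.

Next we find a $k\times j$ matrix $B$, with entries bounded by $T=C_2L^{j/k-1}$, such that $|B\nu|_\infty\ge1$ for all nonzero $\nu\in\Z^j$ with $|\nu|_\infty\le2L$. For $j=k$ take the identity. For $j>k$ draw the entries independently and uniformly from $[-T,T]$. A vector with $|\nu|_\infty=t$ fails with probability at most $(Tt)^{-k}$, and there are $O(t^{j-1})$ such vectors. The total probability of failure is $O(L^{j-k}/T^k)$, which is less than one for large $C_2$.

Put $x'=(x_{j+1},\dots,x_{j+k})$ and
\begin{equation}
y=Bz+x'/(4K).
\end{equation}
Up to additive constants, $y$ consists of $k$ linear projections of $\bs$. On the event (\ref{good}) we have $|y|_\infty\le jTL+1=O(L^{j/k})$. Cover this range with bins of width $\epsilon/(4K)$. The center $\hat y$ of the observed cell is within $3/8$ of $Bz$ in every coordinate, which by the choice of $B$ determines $z$. Then $z/\lambda$ gives $x_1,\dots,x_j$, and $4K(\hat y-Bz)$ gives $x'$, all to within $\epsilon$.\done

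The projections in Theorem \ref{thm:pack} may be repeated, so it applies to the $n$ relevant ones whenever $k+j\ge n$. Suppose that $F$ is uniformly continuous, as it is for thresholds with Gaussian noise, and that $p\ge p_0>0$. Then $F(x)$ is close in mean to a function of the cell, and so $I[\Gamma]$ is close to $I_{\rm spike}$. In particular, for $n\ge2$ and a fixed range of gray levels, {\it one direction with $O(D^{(n-1)/2})$ bins recovers $I_{\rm spike}$ to any fixed tolerance}. The constant depends on $F$, $p_0$, the range and the tolerance, but not on the correlations in the ensemble.

\subsection{The staircase for white noise}

From here on $n$ and $k$ are fixed, $D\to\infty$, and $a\ll b$ means $a/b\to0$. We assume:
\begin{itemize}
\item[(W1)] The pixels are independent and share a fixed distribution on a finite set of integers, with mean $\mu$ and variance $\sigma^2>0$.
\item[(W2)] The filters are orthonormal and spread out: any set of $o(D)$ pixels carries $o(1)$ of their squared norm. Entries of size $O(D^{-1/2})$ suffice.
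\item[(W3)] The Borel function $F:\R^n\to[0,1]$ is fixed, continuous almost everywhere, and not almost everywhere zero.
\end{itemize}
By the central limit theorem $x$ converges in distribution to $g$. Hence $p\to\av{F(g)}>0$ and $I_{\rm spike}\to G_n$.

\begin{theorem}\label{thm:stairs}
Under (W1)--(W3),
\begin{equation}\label{stairs}
I_k(m)\longrightarrow
\begin{cases}
G_k&\text{if }\ 1\ll m\ll\sqrt D,\\[2pt]
G_{k+j}&\text{if }\ D^{j/2}\ll m^k\ll D^{(j+1)/2},\ \ j=k,k+1,\dots
\end{cases}
\end{equation}
\end{theorem}

One projection is thus worth two dimensions beyond $m\sim D^{1/2}$, and three beyond $m\sim D$. Two projections are worth four dimensions beyond $m\sim D^{1/2}$. Just beyond $m\sim D^{3/4}$ they are worth five, although either one alone is still worth only two.

Suppose $F$ needs all $n$ dimensions, and let $k<n$. Since $I_k(m)$ is nondecreasing in $m$, the theorem identifies the critical number of bins,
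\begin{equation}
m_*=\max\big\{D^{1/2},\,D^{(n-k)/(2k)}\big\}.
\end{equation}
The missing information $I_{\rm spike}-I_k(m)$ tends to zero if $m\gg m_*$, and stays bounded away from zero if $m\ll m_*$. For example, take $m\sim D^\beta$ and stop at the first $k$ for which the missing information is below a small fixed tolerance. For large $D$ this rule returns $n$ when $0<\beta<1/2$. When $\beta>1/2$ and $n/(1+2\beta)$ is not an integer, it returns $\lceil n/(1+2\beta)\rceil$.

The lower bounds in (\ref{stairs}) follow quickly. Let $r$ be $k$ or $k+j$, and let $A$ attain $G_r$. There are histograms, and functions $\hat x$ of their cells, such that $\hat x-P_Ax\to0$ in probability. For $r=k$ we simply bin the coordinates of $P_Ax$. For $r=k+j$ we apply Theorem \ref{thm:pack} to these coordinates, with $S=\sigma\sqrt D$ and $\epsilon\to0$ slowly. Now fix a partition of $A$ into finitely many boxes, some of them unbounded. Since $(x,\hat x)$ converges in distribution to $(g,P_Ag)$, the information in the box containing $\hat x$ converges to its Gaussian value. That value tends to $G(A)$ as the partition is refined, by martingale convergence. Hence $\liminf I_k(m)\ge G_r$.

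It remains to prove that $\limsup I_k(m)\le G_r$ in each of two cases:
\begin{equation}\label{cases}
\text{(a) } r=k,\ \ m\ll\sqrt D;\qquad\qquad
\text{(b) } r\ge2k,\ \ m^k\ll D^{(r+1-k)/2}.
\end{equation}
Fix any sequence of histograms. It is enough to find a subsequence along which $\limsup I[\Gamma]\le G_r$, since the argument applies equally when $D$ runs through any infinite set. The plan is to locate the frequencies at which the projections are not smooth, show that these frequencies see at most $r$ dimensions of the RS, and show that nothing else is seen.

\subsection{Bins and resonances}\label{sec:res}

Below, $D$ is large and $c,C$ are positive constants independent of $D$. Choose $M\gg m$ that still obeys the bound imposed on $m$ in (\ref{cases}). Let $Q(y;\lambda)$ be the largest probability that a random variable $y$ falls in a closed interval of length $\lambda$. We use the inequalities of Esseen and of Kolmogorov--Rogozin \cite[Ch.~III]{Petrov}:
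\begin{equation}\label{classic}
Q(y;1)\le C\!\int_{-1}^1\!|\av{e^{2\pi\ii\omega y}}|\,d\omega,\qquad
Q\Big(\sum_iy_i;\lambda\Big)\le\frac{C}{\sqrt{\sum_i[1-Q(y_i;\lambda)]}},
\end{equation}
where the $y_i$ are independent and $C$ is absolute.

We first trade the bin edges for noise. Let $\xi\in\R^k$ be independent of $\bs$, with independent components of density $(\sin\pi t)^2/(\pi t)^2$. Its characteristic function is $\av{e^{2\pi\ii\omega\cdot\xi}}=\prod_l(1-|\omega_l|)_+$, which vanishes outside $[-1,1]^k$.

\begin{lemma}\label{lem:noise}
Without changing the cell of any stimulus, we can rescale the vectors and move the edges so that $Q(\bv_l\cdot\bs;1)\ge1/M$ for every $l$, and so that adding $\xi$ to the projections changes the cell with probability $o(1)$.
\end{lemma}

\noindent{\it Proof.} Let $t=\sqrt{M/m}$. The projection $y=\bv_l\cdot\bs$ takes finitely many values. Move the edges into the gaps between them, and scale up until every edge is farther than $t$ from every value. If $Q(y;1)\ge1/M$, stop. Otherwise halve the vector and its edges until this inequality first holds. Halving at most doubles $Q$, so at that point $Q(y;1)<2/M$. In either case $y$ is within $t$ of an edge with probability at most $2m(2t+1)/M\to0$. Also $P(|\xi_l|>t)\to0$.\done

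After shifting the gray levels and dividing by a common factor, we may assume that their differences have greatest common divisor one. This changes neither $x$ nor the available histograms, and we do it before applying Lemma \ref{lem:noise}. Writing $\|t\|$ for the distance from $t$ to the nearest integer, we then have
\begin{equation}\label{cf}
|\av{e^{2\pi\ii ts_i}}|\le e^{-c_0\|t\|^2}
\end{equation}
for some $c_0>0$.

Let $V$ be the $k\times D$ matrix with rows $\bv_l$ and columns $V_i$. For a set $J$ of pixels and a frequency $\omega\in\R^k$, define the {\it residue} $u_J(\omega)\in\R^D$. Its $i$th entry is $\omega\cdot V_i$ reduced modulo one to $[-\frac12,\frac12)$ if $i\in J$, and zero otherwise. Its Euclidean length $|u_J(\omega)|$ is an even, subadditive function of $\omega$. The {\it resonant} frequencies are those with a short residue:
\begin{equation}
R_J(t)=\big\{\omega:\ |\omega|_\infty\le\min(t,1),\ \ |u_J(\omega)|\le t\big\}.
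\end{equation}

Having few bins forces many resonances. By subadditivity, $|u_J(\omega)|^2/k$ is at most the sum of the squared residues of the $k$ coordinate components of $\omega$. Combining this with (\ref{cf}), Esseen's inequality and Lemma \ref{lem:noise}, we get for every $J$
\begin{equation}\label{many}
\int_{[-1,1]^k}e^{-c_0|u_J(\omega)|^2/k}\,d\omega\ \ge\ \prod_{l=1}^k\int_{-1}^1|\av{e^{2\pi\ii t\,\bv_l\cdot\bs}}|\,dt\ \ge\ cM^{-k}.
\end{equation}
Put $\Lambda=\lceil\ln D\rceil$. Frequencies outside $R_J(\Lambda)$ contribute less than any inverse power of $D$ to the left side, while $M$ is at most a power of $D$. So there is a constant $b$ such that
\begin{equation}\label{poly}
\vol R_J(\Lambda)\ge D^{-b}\quad\text{for every }J.
\end{equation}

A residue may be concentrated on a few pixels. The next step, similar in spirit to Chang's lemma \cite{Chang}, discards such pixels. From now on $\omega_1,\omega_2,\dots$ denote vectors in $\R^k$.

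\begin{lemma}\label{lem:flat}
There is a set $J$ containing all but $o(D)$ pixels such that $|u_J(\omega)|_\infty\le D^{-1/4}$ for all $\omega\in R_J(\Lambda)$.
\end{lemma}

\noindent{\it Proof.} Let $J_0$ contain all the pixels. If $J_{l-1}$ lacks the stated bound, pick $\omega_l\in R_{J_{l-1}}(\Lambda)$ and $i_l\in J_{l-1}$ with $\|\omega_l\cdot V_{i_l}\|>D^{-1/4}$, and set
\[
J_l=\{i\in J_{l-1}:\ \|\omega_l\cdot V_i\|\le D^{-1/3}\}.
\]
This removes at most $\Lambda^2D^{2/3}$ pixels, $i_l$ among them. It suffices to show that the process cannot run for $\rho=\Lambda^3$ steps.

Suppose it does. Choose positive integers $N_l\le D^{1/4}$ with $\|N_l\,\omega_l\cdot V_{i_l}\|\ge1/4$. Let $\zeta=\sum_{l\le\rho}\tau_lN_l\omega_l$, where the $\tau_l\in\{0,1\}$ are independent fair bits. Fix any $\omega\in\R^k$, and call $l$ a success if
\[
\Big\|\Big(\omega-\sum_{l'\ge l}\tau_{l'}N_{l'}\omega_{l'}\Big)\cdot V_{i_l}\Big\|\ge\frac18 .
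\]
Given $\tau_{l+1},\dots,\tau_\rho$, at least one of the two values of $\tau_l$ makes $l$ a success. The number of successes therefore stochastically dominates the number of heads in $\rho$ fair tosses. It exceeds $\rho/4$ with probability at least $1-e^{-\rho/8}$.

For $l'<l$ we have $i_l\in J_{l'}$. The terms of $\zeta$ omitted above thus change the displayed quantity by at most $\rho D^{1/4-1/3}\le1/16$, and every success gives $\|(\omega-\zeta)\cdot V_{i_l}\|\ge1/16$. The pixels $i_l$ are distinct and $\rho/4>256\Lambda^2$, so
\[
P\big(\omega-\zeta\in R_{J_0}(\Lambda)\big)\le e^{-\rho/8}.
\]
Integrate over $\omega\in[-D,D]^k$, a cube that always contains $\zeta+[-1,1]^k$. The result is $\vol R_{J_0}(\Lambda)\le(2D)^ke^{-\rho/8}$, which contradicts (\ref{poly}).\done

We fix this $J$ and drop it from the symbols $u$ and $R$.

\subsection{Counting the resonances}

We count twice. The first count is crude, and shows that resonant sets grow like balls in a space of bounded dimension. The second uses that fact to obtain the exact number $r$.

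\begin{lemma}\label{lem:growth}
There are constants $C,\alpha$ such that, for fixed $0<\epsilon\le1$ and large $D$,
\[
\vol R(t)\le(Ct/\epsilon)^\alpha\vol R(\epsilon)\qquad(1\le t\le\Lambda).
\]
\end{lemma}

\noindent{\it Proof.} Let $\delta=D^{-1/8}$ and $L=\lfloor D^{1/5}\rfloor$. Fix an integer $d$ with $d(\frac15-\frac18)>b+\frac k5$. We claim that the residues of all frequencies in $R(\Lambda)$ lie within $\delta$ of one subspace of dimension less than $d$.

If not, choose $\omega_1,\dots,\omega_d\in R(\Lambda)$ in turn, each with residue farther than $\delta$ from the span of the earlier ones. The Gram--Schmidt process gives orthonormal vectors $q_l$ with $q_l\cdot u(\omega_l)>\delta$ and $q_l\cdot u(\omega_{l'})=0$ for $l'<l$. Cover $[-\Lambda,\Lambda]^d$ by cubes of side $\delta$, and sort the $\omega\in R(\Lambda)$ according to the cube that contains $(q_l\cdot u(\omega))_{l\le d}$. By (\ref{poly}), some class $W$ has volume at least $(\delta/3\Lambda)^dD^{-b}$.

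The translates $W+\sum_l\nu_l\omega_l$, with integers $0\le\nu_l<L$, are disjoint. Otherwise $\omega-\omega'=\sum_l\nu_l\omega_l$ for some $\omega,\omega'\in W$ and some nonzero $\nu\in\Z^d$ with $|\nu|_\infty<L$. The vector $u(\omega)-u(\omega')-\sum_l\nu_lu(\omega_l)$ then has integer entries. By Lemma \ref{lem:flat} they are at most $(2+dL)D^{-1/4}<1$ in size, so they vanish. For the largest $l$ with $\nu_l\ne0$, this gives $|q_l\cdot(u(\omega)-u(\omega'))|>\delta$, contrary to the definition of $W$. All the translates lie in $[-dL,dL]^k$, so
\[
L^d(\delta/3\Lambda)^dD^{-b}\le(2dL)^k .
\]
Our choice of $d$ makes this false for large $D$, which proves the claim.

By the claim, $R(t)$ splits into at most $(Ct/\epsilon)^{k+d}$ measurable classes, in each of which $\omega$ and $u(\omega)$ vary by at most $\epsilon$ in length. Subtracting one member of a class from the whole class moves it into $R(\epsilon)$, because $|u(\omega-\omega')|\le|u(\omega)-u(\omega')|$.\done

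Write $\Omega=\vol R(1)$. Split the frequencies into shells $t'-1\le|u|\le t'$. For fixed $\kappa>0$ and a fixed integer $t\ge0$, Lemma \ref{lem:growth} gives
\begin{equation}\label{tail}
\int_{|\omega|_\infty\le1,\ |u(\omega)|\ge t}e^{-\kappa|u(\omega)|^2}d\omega
\le\Omega\sum_{t'>t}(Ct')^\alpha e^{-\kappa(t'-1)^2}+2^ke^{-\kappa\Lambda^2}.
\end{equation}
Taking $t=0$ and comparing with (\ref{many}), and then using Lemma \ref{lem:growth} again, we find
\begin{equation}\label{volume}
\Omega\ge cM^{-k},\qquad \vol R(\epsilon)\ge c_\epsilon\,\Omega ,
\end{equation}
with $c_\epsilon>0$. In particular the last term in (\ref{tail}) is $o(\Omega)$.

Let $E$ be the $n\times D$ matrix with rows $\hat e_l$. A subscript, as in $E_{J'}$ or $V_{J'}$, means that the columns outside $J'$ are set to zero. By (W2), $E-E_{J'}\to0$ in norm whenever $J'$ omits $o(D)$ pixels. The part of a residue that lies in the RS is $Eu(\omega)$.

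\begin{lemma}\label{lem:rank}
There are a subsequence and a fixed subspace $A\subset\R^n$ with $\dim A\le r$ such that, for each fixed $t$,
\[
\sup_{\omega\in R(t)}{\rm dist}\big(Eu(\omega),A\big)\to0 .
\]
\end{lemma}

\noindent{\it Proof.} Take the largest $d\ge0$ for which there are a subsequence, a fixed $t$, and frequencies $\omega_1,\dots,\omega_d\in R(t)$ depending on $D$, such that the $Eu(\omega_l)$ converge to linearly independent vectors. Let $A$ be the span of the limits. The stated convergence holds along this subsequence, since otherwise we could add one more frequency. Suppose that $d>r$, and discard frequencies until $d=r+1$.

{\it Case (a).} Put $\lambda=1/(3k)$. Then $Q(\bv_l\cdot\bs;\lambda)\ge\lambda/M$. Every entry of $\bv_l$ larger than $\lambda$ in size contributes at least a fixed positive amount to the sum under the square root in (\ref{classic}). There are therefore only $O(M^2)=o(D)$ such entries. Let $J'$ consist of the pixels in $J$ with $|V_i|_\infty\le\lambda$. No reduction modulo one takes place on $J'$, so
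\[
Eu(\omega_l)=E_{J'}V^{T}\omega_l+o(1).
\]
The matrix $E_{J'}V^T$ has rank at most $k$, so these $k+1$ vectors cannot have independent limits.

{\it Case (b).} Here $M^k\ll D^{(d-k)/2}$. We can thus choose integers $L\ll\sqrt D$ with $L^{d-k}\gg M^k$. Let $J'$ consist of the pixels in $J$ at which all $d$ residues $u(\omega_l)$ are at most $1/(3dL)$ in size. This omits a further $O(L^2)=o(D)$ pixels. For nonzero $\nu\in\Z^d$ with $|\nu|_\infty<L$, the residue of $\sum_l\nu_l\omega_l$ agrees on $J'$ with $\sum_l\nu_lu(\omega_l)$. Hence
\[
\Big|u\Big(\sum_l\nu_l\omega_l\Big)\Big|\ge\Big|\sum_l\nu_lE_{J'}u(\omega_l)\Big|\ge3\epsilon
\]
for a fixed $0<\epsilon\le1$, because the vectors $E_{J'}u(\omega_l)$ have independent limits. The difference of two frequencies in $R(\epsilon)$ has a residue of length at most $2\epsilon$. So the translates $R(\epsilon)+\sum_l\nu_l\omega_l$, with $0\le\nu_l<L$, are disjoint. By (\ref{volume}), $cL^dM^{-k}\le(2dL)^k$, which contradicts the choice of $L$.\done

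\subsection{From resonances to information}\label{sec:end}

We now show that, along this subsequence, the projections reveal nothing about $x$ beyond $P_Ax$. Let $\bar\bs=\bs-\av{\bs}$, and put
\[
x_J=E_J\bar\bs/\sigma,\qquad y_J=V_J\bs+\xi .
\]
For fixed $\theta\in\R^n$ write $\theta'=P_A\theta$ and $\theta''=\theta-\theta'$, and define
\begin{equation}
H_\theta(x)=e^{2\pi\ii\theta\cdot x}-e^{-2\pi^2|\theta''|^2}e^{2\pi\ii\theta'\cdot x}.
\end{equation}
This is $f-f_A$ for the function $f(x)=e^{2\pi\ii\theta\cdot x}$.

\begin{lemma}\label{lem:blind}
For each $\theta$, $\ \big\langle\,|\av{H_\theta(x_J)|y_J}|\,\big\rangle\to0$.
\end{lemma}

\noindent{\it Proof.} Let $h(y)$ be the density of $y_J$ multiplied by $\av{H_\theta(x_J)|y_J=y}$. This function is bounded and integrable, and we must show that $\int|h|\to0$. Its Fourier transform $\hat h(\omega)=\av{H_\theta(x_J)e^{2\pi\ii\omega\cdot y_J}}$ vanishes outside $[-1,1]^k$.

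Put $\Psi(w)=\av{e^{2\pi\ii w\cdot\bar\bs}}$, and let $\gamma(\omega)$ be $\mu$ times the sum of the entries of $u=u(\omega)$. Because the pixels are integers,
\begin{equation}\label{joint}
\av{e^{2\pi\ii(\theta\cdot x_J+\omega\cdot V_J\bs)}}=e^{2\pi\ii\gamma(\omega)}\,\Psi\big(u+E_J^T\theta/\sigma\big),
\end{equation}
and likewise with $\theta'$ in place of $\theta$. The argument of $\Psi$ is at distance at least $|u|-|\theta|/\sigma$ from $\Z^D$. So (\ref{cf}) gives
\begin{equation}\label{dom}
|\hat h(\omega)|\le Ce^{-c_0|u(\omega)|^2/2}.
\end{equation}

Now fix $t\ge1$ and let $\omega\in R(t)$. The vector $w=u+E_J^T\theta/\sigma$ has bounded length. Its largest entry tends to zero, by Lemma \ref{lem:flat} and (W2). Expanding each factor of $\Psi$ to second order gives $\Psi(w)=e^{-2\pi^2\sigma^2|w|^2}+o(1)$, uniformly in $\omega$, where
\[
\sigma^2|w|^2=\sigma^2|u|^2+2\sigma\,\theta\cdot Eu+|\theta|^2+o(1).
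\]
By Lemma \ref{lem:rank}, $\theta''\cdot Eu\to0$ uniformly. Replacing $\theta$ by $\theta'$ thus lowers $\sigma^2|w|^2$ by $|\theta''|^2+o(1)$, and the two terms of $\hat h$ cancel up to $o(1)$. Since $\vol R(t)=O(\Omega)$, the integral of $|\hat h|^2$ over $R(t)$ is $o(\Omega)$. We bound the rest by (\ref{dom}) and (\ref{tail}), and then let $t\to\infty$. Plancherel's theorem yields
\begin{equation}\label{L2}
\int|h|^2=o(\Omega).
\end{equation}

To pass to $\int|h|$, we show that $y_J$ mostly lies in a set of volume $O(1/\Omega)$. This adapts the dual set argument of Ref.~\cite[Sec.~5]{NguyenVu}. For small fixed $\epsilon$ let
\[
\chi(y)=\frac1{\vol R(\epsilon)}\int_{R(\epsilon)}e^{2\pi\ii[\omega\cdot y-\gamma(\omega)]}\,d\omega .
\]
Then $|\chi|\le1$ and $\int|\chi|^2=1/\vol R(\epsilon)$. Equation (\ref{joint}) with $\theta=0$, and the characteristic function of $\xi$, give
\[
{\rm Re}\,\av{\chi(y_J)}\ge(1-\epsilon)^k(1-2\pi^2\sigma^2\epsilon^2)\ge1-C\epsilon .
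\]
The set $Y=\{{\rm Re}\,\chi\ge1/2\}$ therefore contains $y_J$ with probability at least $1-2C\epsilon$. By (\ref{volume}), its volume is at most $4/(c_\epsilon\Omega)$. Using the Cauchy--Schwarz inequality and (\ref{L2}) on $Y$, and $|H_\theta|\le2$ elsewhere, we get $\int|h|\le o(1)+4C\epsilon$. Finally let $\epsilon\to0$.\done

We can now finish the proof of Theorem \ref{thm:stairs}. For a bounded function $H$ on $\R^n$ define the seminorm
\[
N(H)=\big\langle\,|\av{H(x)|\Gamma}|\,\big\rangle=\sup_{|\psi|\le1}|\av{H(x)\psi(\Gamma)}|\le\av{|H(x)|}.
\]
Take $H=H_\theta$. In the supremum we may replace $x$ by $x_J$ at a cost $o(1)$, since $H_\theta$ is Lipschitz and $\av{|x-x_J|^2}\to0$. By Lemma \ref{lem:noise} we may also replace $\Gamma$ by the cell of $V\bs+\xi$. That cell is a function of $y_J$ and of the pixels outside $J$, and those pixels are independent of $(x_J,y_J)$. Lemma \ref{lem:blind} therefore gives $N(H_\theta)\to0$. By linearity, $N(f-f_A)\to0$ for every trigonometric polynomial $f$.

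The function $F-f$ is bounded and continuous almost everywhere. So is $F_A-f_A$, by Fubini's theorem and dominated convergence. The central limit theorem applies to both, and gives
\[
\limsup N(F-F_A)\le\av{|F-f|(g)}+\av{|F_A-f_A|(g)}\le2\av{|F-f|(g)}.
\]
Trigonometric polynomials are dense in $L^1$ of the Gaussian measure, so $N(F-F_A)\to0$. We may thus replace $F$ by $F_A$ in (\ref{info}) at a cost $o(1)$. Jensen's inequality then gives
\begin{equation}
I[\Gamma]\le\big\langle\phi(F_A(x)/p)\big\rangle+o(1)=G(A)+o(1)\le G_r+o(1).
\end{equation}
This proves Theorem \ref{thm:stairs}.\done

\section{Remarks}

With digitized stimuli, the number of projections that accounts for the information per spike depends on the histogram as well as on the neuron. For white noise and spread--out filters, that number is asymptotically correct when $1\ll m\ll\sqrt D$. When $m\gg\sqrt D$ it is at most $\lceil n/2\rceil$. This is not overfitting. The histograms of Theorem \ref{thm:pack} predict responses to new stimuli from the same ensemble, so their information would survive cross--validation.

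The $D$ that matters is the number of pixels that the filters actually cover. Adding independent pixels that the neuron ignores leaves $I_k(m)$ unchanged, because conditioning on them only shifts the bin edges. The limits are also not special to Shannon information. The proof of (\ref{stairs}) uses only the continuity and convexity of $\phi$, so it applies equally to explained variance, which corresponds to $\phi(t)=t^2$.

Several matters are left open. We have not found the limit when $m$ is a constant multiple of a threshold. For correlated ensembles we have the construction but no converse, so the thresholds for natural images could be lower. The construction needs a number of bins that grows with the pixel standard deviation in gray levels, and we have no reason to think that the 8--bit simulations of Ref.~\cite{SRB} were affected. Finally, our results describe the global maximum. A local search may well miss the vectors constructed here. When they exist and the search still reports the true dimension, it does so by stopping short of that maximum.

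\end{document}
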